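\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\avg}{\operatorname{avg}}
\allowdisplaybreaks

\begin{document}

\title{The Price of Over-the-Air Federated Learning in\\ STAR-RIS Aided Multi-Antenna NOMA:\\ Approximate Capacity and Element Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much throughput non-orthogonal multiple access (NOMA) users must give up when they share a multi-antenna uplink with over-the-air federated learning (AirFL), and how much of it a simultaneously transmitting and reflecting reconfigurable intelligent surface (STAR-RIS) can recover. Encoders and decoders are arbitrary. At normalized aggregation error $D$, the AirFL users are shown to act as Gaussian interference of covariance $\Sigma/D$, where $\Sigma$ is the average projector onto their channel directions. When each AirFL user is individually weak but can afford channel inversion, this describes the whole capacity region up to a gap that is doubly logarithmic in $1/D$ and in the AirFL signal-to-noise ratio, and independent of the number of users. Capacity is then optimized over the modes and phases of an $M$-element surface. In a large Rician network with $L$ receive antennas, each halving of the aggregation error asymptotically costs exactly
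\[
\max\{1,\ L-\lfloor M/(2K_{\min})\rfloor\}
\]
bits of sum capacity, where $K_{\min}$ is the number of AirFL users on the less populated side. Two conventional surfaces of $M/2$ elements each obey the same law with $4K_{\max}$ in place of $2K_{\min}$. Mode switching therefore divides the number of elements needed for any given reduction by $2K_{\max}/K_{\min}\ge2$.
\end{abstract}

\begin{IEEEkeywords}
Capacity region, over-the-air federated learning, NOMA, STAR-RIS, interference alignment, entropy of sums.
\end{IEEEkeywords}

\section{Introduction}
Future uplinks will carry messages, which must be decoded one by one, together with model updates, of which only the sum is wanted. Ni, Liu, Eldar, Yang and Tian \cite{Ni} proposed serving both on the same resource. In their framework, a STAR-RIS makes the NOMA users strong and the AirFL users weak. The base station (BS) removes the messages by successive interference cancellation (SIC) and reads the aggregate from what remains. Powers and surface are optimized under rate constraints and a mean squared error (MSE) constraint, and a multi-antenna extension is outlined.

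Related designs appear in \cite{Qi,NiRole} and, recently, in \cite{Pak1,Pak2}. These works optimize within a prescribed linear architecture. On the information-theoretic side, computation over multiple-access channels goes back to Nazer and Gastpar \cite{NG}. The closest work is that of Frey \emph{et al.} \cite{Frey}, who study simultaneous computation and communication with one receive antenna and bounded worst-case inputs. They note that the gap between their inner and outer bounds can be arbitrarily large. Dong, Sun and Jafar \cite{Dong} find the degrees of freedom of multi-antenna computation with two transmitters and no message users.

Surfaces have also been used for interference nulling. Jiang and Yu \cite{JY} counted two phase-only elements per complex constraint and observed this threshold numerically; see also \cite{Wang}. These works do not address how a surface changes the tradeoff between throughput and aggregation accuracy.

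\subsection{Motivations and Challenges}
The question behind \cite{Ni} is which rate and MSE requirements can be met together, and what the STAR-RIS contributes. Answering it for all transceivers raises two difficulties.
\begin{itemize}
\item \textbf{Interference that may have structure:} Analog aggregation signals occupy all $L$ receive dimensions, although the sum needs only one. Nonlinear codes might make the other dimensions decodable and hence harmless. The cut-set bound charges the NOMA users at most $\log(1/D)$, whereas linear schemes can lose $L\log(1/D)$. The classical central limit theorem does not settle the matter, because the blocklength tends to infinity before the number of users does.
\item \textbf{A mixed discrete and continuous configuration:} A converse must cover every choice of modes and phases. Moreover, sharing the elements between the two sides in proportion to their populations turns out to be the wrong choice.
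\end{itemize}

\subsection{Contributions and Organization}
\begin{itemize}
\item \textbf{Approximate capacity region:} For arbitrary channel vectors, we prove inner and outer bounds with the same log-determinant form (Theorems \ref{th:in} and \ref{th:out}). Under a multi-antenna version of the strong/weak ordering of \cite{Ni}, analog aggregation with SIC is optimal among all codes up to a doubly logarithmic gap.
\item \textbf{A converse for many coded users:} We show that a little side information makes a sum of independent vectors have nearly Gaussian entropy, uniformly in the dimension and in the number of summands. A replication argument then charges the accuracy requirement once in every spatial direction that the AirFL users occupy.
\item \textbf{Exact price under the best configuration:} We find the slope of the sum capacity against $\log(1/D)$, with sharp thresholds in $M$ (Theorem \ref{th:ris}). It is attained by giving almost all elements to the side with \emph{fewer} AirFL users.
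\end{itemize}

Section \ref{sec:model} gives the model, Section \ref{sec:cap} the capacity bounds, and Section \ref{sec:ris} the optimization of the surface. Section \ref{sec:end} concludes. All proofs are in the appendices, and Table \ref{tab:not} lists the notation.

\begin{table}[h]
\centering
\caption{Main Notation}\label{tab:not}
\begin{tabular}{l|l}
\toprule
$L$, $M$, $K$, $n$ & Numbers of BS antennas, elements, AirFL users and channel uses\\
$u_k$, $p_k$ & Channel direction and received signal-to-noise ratio (SNR) budget of AirFL user $k$\\
$h(\cdot)$, $I(\cdot\,;\cdot)$ & Differential entropy and mutual information, in nats\\
$Z_N$ & A fresh independent centered Gaussian vector of covariance $N$ (a scalar $b$ stands for $bI$)\\
$\avg_k$, $\preceq$ & Arithmetic mean over $k$, and the semidefinite order\\
$c$ & A positive constant that may change between occurrences, absolute unless stated otherwise\\
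\bottomrule
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}
\subsection{Network and Channel Model}
A BS with $L$ antennas serves a finite set $\mathcal N$ of NOMA users and a set $\mathcal K$ of $K$ AirFL users, each with one antenna. As in \cite{Ni}, every element of the STAR-RIS is switched to reflection (R) or transmission (T) mode and applies a phase shift. User $k$ has the combined channel
\begin{equation}
\bar h_k=h_k+G\Theta_kr_k\in\C^L ,
\end{equation}
where $h_k$, $r_k\in\C^M$ and $G=[g_1,\dots,g_M]\in\C^{L\times M}$ are the direct, user--surface and surface--BS links. The diagonal matrix $\Theta_k$ holds the phase factors of the elements serving the side of user $k$, and zeros elsewhere. Channels and configuration are known to all parties and fixed during a block. The BS receives
\begin{equation}
y(\tau)=\sum\nolimits_{k\in\mathcal N\cup\mathcal K}\bar h_kx_k(\tau)+z(\tau),\qquad \tau=1,\dots,n,
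\end{equation}
with i.i.d.\ noise $z(\tau)\sim\CN(0,I_L)$ and power constraints $\sum_\tau\E|x_k(\tau)|^2\le nP_k$.

\subsection{Concurrent Communication and Aggregation}
NOMA user $i$ holds a uniform message of rate $R_i$. AirFL user $k$ holds a normalized update $S_k\sim\CN(0,I_n)$, so there is one channel use per entry, as in \cite{Ni}. Messages and updates are independent. Each encoder is an arbitrary, privately randomized function of the user's own data. The BS decodes the messages and estimates $T=\sum_kS_k$.

For $0<D\le1$, a rate tuple is achievable if there are codes, for all large $n$, with vanishing error probability and
\begin{equation}\label{eq:D}
\E\|T-\hat T\|^2\le nKD .
\end{equation}
The capacity region $\mathcal C(D)$ is the closure of the set of achievable tuples. The MSE tolerance of \cite{Ni} corresponds to $D/K$. For the local losses $\|w-S_k\|^2$, this is also the optimality gap per parameter of the model $\hat T/K$.

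\subsection{Direction Matrix}
For $k\in\mathcal K$, write $\bar h_k=\|\bar h_k\|u_k$ with $\|u_k\|=1$, and put $p_k=P_k\|\bar h_k\|^2$. For $\cA\subseteq\mathcal N$, put $R_\cA=\sum_{i\in\cA}R_i$ and $Q_\cA=\sum_{i\in\cA}P_i\bar h_i\bar h_i^\HH$. The results are expressed through
\begin{equation}
\Sigma=\frac1K\sum_{k\in\mathcal K}u_ku_k^\HH,\qquad B=I+\frac{\Sigma}{D},\qquad F(Q)=\log\det(B+Q)-\log\det B .
\end{equation}

\section{Capacity Analysis}\label{sec:cap}
\subsection{Inner Bound}
\begin{theorem}[Analog aggregation with SIC]\label{th:in}
Let $\nu=3L\log(1+3/D)$, and suppose that $p_k\ge\nu/(KD)$ for all but at most $DK/3$ AirFL users. Then $\mathcal C(D)$ contains every nonnegative tuple with
\[
R_\cA\le[F(Q_\cA)-L\log\nu]^+\quad\text{for all }\cA\subseteq\mathcal N,
\]
and the sum capacity is at least $F(Q_{\mathcal N})-L\log\nu$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{ap:in}.\end{IEEEproof}

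\subsection{Entropy of Sums of Arbitrary Codewords}
Let $(W_k,\Omega_k)$, $1\le k\le K$, be independent pairs, where $W_k\in\mathbb R^d$ is square integrable and $\Omega_k$ is side information. Write $Y=\sum_kW_k$ and $\Omega=(\Omega_k)_k$. Let $J(\cdot|\Omega)$ denote the Fisher information matrix of the conditional density, averaged over $\Omega$.

We use the submodularity of the entropy of sums \cite{Mad}: for independent square-integrable $A_1,A_2,A_3$, with $A_1$ containing nondegenerate Gaussian noise,
\begin{equation}\label{eq:sub}
h(A_1+A_2+A_3)-h(A_1+A_2)\le h(A_1+A_3)-h(A_1).
\end{equation}
It remains true given side information attached separately to the summands.

\begin{lemma}[Smoothing by many users]\label{le:fisher}
Let $0\prec N'\preceq rN$ with $0<r\le1$, and put $C'=\avg_k\E\Cov(W_k|\Omega_k,W_k+Z_{N'})$ and $\mu=(1/K+r^2)^{-1}$. Then
\[
J(Y+Z_N|\Omega)\preceq(N+\mu C')^{-1}.
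\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{ap:fisher}.\end{IEEEproof}

\begin{lemma}[Gaussian entropy after conditioning]\label{le:clt}
Let $N\succ0$, $C_0=\avg_k\E\Cov(W_k|\Omega_k)$ and $\ell\ge\max\{1,\,d^{-1}\log\det(I+N^{-1}C_0)\}$. For every $s_0\ge1$ there is $\Lambda\succeq0$ such that the observations $O_k=\Lambda^{1/2}W_k+Z_I$ and the matrix $C=\avg_k\E\Cov(W_k|\Omega_k,O_k)$ satisfy
\begin{align}
\avg_kI(W_k;O_k|\Omega_k)&\le c\,d\,\ell\,s_0^{-1/6},\label{eq:cost}\\
h(Y+Z_{N+s_0C}|\Omega,O)&\ge h(Z_{N+KC})-cd .\label{eq:clt}
\end{align}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{ap:clt}.\end{IEEEproof}

The added noise $s_0C$ is that of only $s_0$ users, however large $K$ is. No Poincar\'e inequality or log-concavity is assumed, in contrast to entropic limit theorems such as \cite{JB,Maitre}; codebooks have neither property. Regularizing a law by Gaussian observations is an idea from stochastic localization \cite{Eldan,EM}, and the projection of scores in Lemma \ref{le:fisher} follows the tradition of \cite{JB}.

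\begin{lemma}[Accuracy forces interference entropy]\label{le:iid}
Let $(X,S,\Omega_1)$ satisfy $X\in\C^n$, $\E\|X\|^2\le np$, $S\sim\CN(0,I_n)$ and $I(S;\Omega_1)\le n$. Let $(V,T)$ be the sum of $j\ge1$ independent copies of $(X,S)$, with side information $\Omega$. For $b>0$, put $a=j/b$, $q=1+p+a$ and
\[
\Delta=h(T+Z_b|V+Z_1,\Omega)-h(Z_b).
\]
Then, for any $\ell\ge\max\{2,\log q\}$,
\begin{equation}\label{eq:iid}
I(V;V+Z_1|\Omega)-I(V;V+Z_q|\Omega)\ge n\log a-\Delta-cn\log\ell .
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{ap:iid}.\end{IEEEproof}

If $T$ can be estimated with error $b$ per entry, then $\Delta\le n\log2$. In that case about $\log a$ nats per symbol of interference entropy must lie between the noise level and the power level $q$. This entropy cannot be moved into the range between $q$ and the total power $jp$.

\subsection{Outer Bound}
\begin{theorem}[Converse for all codes]\label{th:out}
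Let $\ell=\log(e^2+\max_kp_k+1/D)$. Every tuple in $\mathcal C(D)$ satisfies, for all $\cA\subseteq\mathcal N$ and all $Q\succeq Q_\cA$,
\begin{equation}\label{eq:out}
R_\cA\le F(Q)+L\log\big(1+\kappa(Q)\big)+cL\log(L\ell),\qquad
\kappa(Q)=\max_{k\in\mathcal K}p_ku_k^\HH(B+Q)^{-1}u_k .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{ap:out}.\end{IEEEproof}

The quantity $\kappa$ measures the strength of a \emph{single} AirFL user, so the total AirFL power may be arbitrarily large. A term of this kind is to be expected, because individually strong users can use lattice codes whose sum is decoded first \cite{NG}. Since $\kappa(Q)$ decreases in $Q$ and $\nu\le cL\ell$, the two theorems give the following.

\begin{corollary}[Approximate capacity region]\label{co}
Assume the power condition of Theorem \ref{th:in}, and let $\Delta_0=cL\log(L\ell)$. If $\kappa(Q_{\{i\}})\le1$ for every NOMA user $i$, then
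\[
\{R\ge0: R_\cA\le[F(Q_\cA)-\Delta_0]^+\ \forall\cA\}\ \subseteq\ \mathcal C(D)\ \subseteq\ \{R\ge0: R_\cA\le F(Q_\cA)+\Delta_0\ \forall\cA\}.
\]
If only $\kappa(Q_{\mathcal N})\le1$, the sum capacity is still within $\Delta_0$ of $F(Q_{\mathcal N})$.
\end{corollary}

For $L=1$ and equal power budgets, the hypothesis on $\kappa$ follows from the gain ordering imposed in \cite{Ni}. Under that ordering, decoding the messages first is therefore nearly optimal among all codes. However, $\Sigma=1$ in that case, whatever the surface does. For $L\ge2$, the price $\log\det B$ paid by strong NOMA users ranges from about $\log(1/D)$ to about $L\log(1/D)$. It depends on the directions of the AirFL channels, which the surface can change.

\section{STAR-RIS Configuration}\label{sec:ris}
\subsection{Basic Assumption}
We use the fading model of \cite{Ni}, with $L$ antennas and a common path loss.
\begin{assumption}[Large network]\label{as}
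The links are independent, with $r_k\sim\CN(0,I_M)$, $h_k\sim\CN(0,\varsigma I_L)$ and $G=\bar a\bar b^\HH+G_0$. Here $\varsigma\ge0$ and $\bar a\in\C^L$ are fixed, $\bar b$ is deterministic with unit-modulus entries, and $G_0$ has i.i.d.\ $\CN(0,1)$ entries. The two sides contain $K_{\rm T}\le K_{\rm R}$ AirFL users, and $K_{\rm T}/M\to\alpha_{\rm T}>0$, $K_{\rm R}/M\to\alpha_{\rm R}<\infty$ as $M\to\infty$. There are $K=K_{\rm T}+K_{\rm R}$ NOMA users, split evenly between the sides. Every user has power $\gamma/(KM)$.
\end{assumption}

The convention $K_{\rm T}\le K_{\rm R}$ only names the sides, and $\gamma$ is the order of the total received SNR. In this section and its proofs, constants may depend on $L,\bar a,\varsigma$ and the limiting ratios. The abbreviation w.h.p.\ means with probability tending to one as $M\to\infty$, with $D$ and $\gamma$ fixed.

\subsection{Alignment by Phase Shifts}
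\begin{lemma}[Alignment of one side]\label{le:null}
Let $1\le t<L$, $D\le1/2$ and $x=D^2$. Let $\Pi\in\C^{t\times L}$ be fixed, with orthonormal rows and $\Pi\bar a=0$. Suppose that $K'$ users, with $K'/M\to\alpha\in(0,1/(2t))$, are served either by all $M$ elements or by those with $\|\Pi g_m\|^2>x$. Then w.h.p.\ there are phases such that
\[
\avg_k\|\Pi\bar h_k\|^2\le cMx\log(1/x),
\]
and $\|\bar h_k\|^2\ge DM/c$ for all but at most $DK'/6$ of these users.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{ap:null}.\end{IEEEproof}

This is the count of two elements per constraint from \cite{JY}, in the approximate multi-antenna form needed here.

\subsection{Price of Accuracy}
Let $C_{\rm star}$ be the supremum of the sum capacity over all modes and phases. Let $C_{\rm conv}$ be the supremum when a predetermined half of the elements reflects and the other half transmits. This is the conventional-RIS benchmark of \cite{Ni}.

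\begin{theorem}[Element thresholds]\label{th:ris}
Under Assumption \ref{as}, suppose that $1/(2\alpha_{\rm T})$ is not an integer, and put
\[
\rho_{\rm star}=\max\Big\{1,\ L-\Big\lfloor\frac1{2\alpha_{\rm T}}\Big\rfloor\Big\}.
\]
There are constants $c,D_0>0$ such that, for all $D\le D_0$ and $\gamma\ge D^{-3L}$, w.h.p.
\begin{equation}\label{eq:ris}
\Big|C_{\rm star}-\Big(L\log\gamma-\rho_{\rm star}\log\frac1D\Big)\Big|\le c\log\log\gamma .
\end{equation}
If $1/(4\alpha_{\rm R})$ is not an integer, the same holds for $C_{\rm conv}$ with $\rho_{\rm conv}=\max\{1,L-\lfloor1/(4\alpha_{\rm R})\rfloor\}$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{ap:ris}.\end{IEEEproof}

When $\gamma$ is a fixed power of $1/D$, the error in \eqref{eq:ris} is $O(\log\log(1/D))$. Hence $\rho$ is the exact asymptotic number of bits lost per halving of the MSE. Table \ref{tab:rho} evaluates the two formulas.

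\begin{table}[h]
\centering
\caption{Bits Lost per Halving of the MSE for $L=4$ and $K_{\rm T}=K_{\rm R}$}\label{tab:rho}
\begin{tabular}{l|cccccc}
\toprule
$M/K$ & 0.5 & 1.5 & 2.5 & 3.5 & 4.5 & 6.5\\
\midrule
STAR-RIS & 4 & 3 & 2 & 1 & 1 & 1\\
Conventional RIS & 4 & 4 & 3 & 3 & 2 & 1\\
\bottomrule
\end{tabular}
\end{table}

The slope $\rho_{\rm star}$ does not depend on the crowded side. That side receives the few elements whose links to the BS already lie near a chosen subspace, which aligns all of its users at once. The phases of the remaining elements steer the other side into the same subspace. This is also why a high SNR is assumed: the crowded side collects only a small part of the surface gain.

\section{Conclusions and Future Work}\label{sec:end}
We bounded the capacity region of an uplink shared by NOMA and AirFL users over all codes. For individually weak AirFL users, the successive architecture of \cite{Ni} is nearly optimal, and the price of accuracy is set by the spread of the AirFL channel directions. A STAR-RIS lowers this price by one bit per halving of the MSE for every $2K_{\min}$ elements, down to one bit. Several questions remain.
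\begin{itemize}
\item \textbf{Finite systems:} Our constants are not optimized, so the bounds identify slopes and thresholds and are not numerical estimates for small networks. We do not know whether the doubly logarithmic gap can be made constant. Lemma \ref{le:null} proves existence and gives no efficient algorithm.
\item \textbf{Richer protocols:} Correlated updates, bandwidth expansion, reconfiguration within a block, and coding across training rounds lie outside the model.
\end{itemize}

\appendices
\section{Proof of Theorem \ref{th:in}}\label{ap:in}
Let $\epsilon=D/3$ and $\beta^2=3L/(KD)$. Users violating the power condition stay silent. At each time draw an independent beam $a\sim\CN(0,I_L)$, so that $\zeta_k=a^\HH u_k\sim\CN(0,1)$. Each active user scales its current entry $s_k$ so that it arrives as
\[
u_k\,\beta\,\frac{\bar\zeta_k}{|\zeta_k|^2+\epsilon}\,s_k .
\]
The density of $|\zeta_k|^2$ is at most one. Hence
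\[
\E\frac{|\zeta_k|^2}{(|\zeta_k|^2+\epsilon)^2}<\E\frac1{|\zeta_k|^2+\epsilon}\le\log(1+1/\epsilon),\qquad
\E\frac{\epsilon^2}{(|\zeta_k|^2+\epsilon)^2}<\epsilon .
\]
The mean received power of each active user is thus below $\nu/(KD)\le p_k$.

Given the beams, interference plus noise is Gaussian and independent over time, with covariance $N(a)$ satisfying $\E N(a)\preceq\nu B$. Gaussian codebooks with SIC and time sharing achieve the polymatroid $R_\cA\le\E\log\det(I+Q_\cA N(a)^{-1})$ \cite{TV}. The log-determinant is convex and decreasing in $N(a)$, so the right side is at least $[F(Q_\cA)-L\log\nu]^+$. A polymatroid attains its sum-rate bound.

After cancellation, the BS applies $a^\HH/\beta$. Misalignment contributes less than $K\epsilon$ to the error per entry, noise contributes $L/\beta^2$, and silent users contribute at most $DK/3$. The total is below $KD$. Projecting $\hat T$ onto the ball of radius $\sqrt{2nK}$ makes the effect of decoding errors $o(n)$. The power and distortion inequalities are strict, so by the law of large numbers one fixed beam sequence meets all requirements.

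\section{Proof of Lemma \ref{le:fisher}}\label{ap:fisher}
Write $Z=Z_N$ and $U=Y+Z$. Let $Z^{(k)}$ be $N'N^{-1}Z$ plus fresh Gaussian noise of covariance $N'-N'N^{-1}N'$. Then $Z^{(k)}$ has covariance $N'$ and is independent of $Z-Z^{(k)}$. Define
\[
e_k=W_k-\E[W_k|\Omega_k,W_k+Z^{(k)}],\qquad C'_k=\E e_ke_k^\top,\qquad e=\avg_ke_k .
\]
The pair $(U,\Omega)$ is a function of $(\Omega_k,W_k+Z^{(k)})$ and of variables independent of $(W_k,\Omega_k,Z^{(k)})$. Therefore $\E[e|U,\Omega]=0$. Also
\[
\E e_kZ^\top=\E e_kZ^{(k)\top}=-\E e_kW_k^\top=-C'_k ,
\]
so $e'=e+C'N^{-1}Z$ is uncorrelated with $Z$.

We claim that $\Cov(e')\preceq C'/\mu$. Fix $v\in\mathbb R^d$. Given $Z$, the $e_k$ are independent, so the mean conditional variance of $v^\top e'$ is at most $v^\top C'v/K$. The conditional mean $\E[v^\top e'|Z]$ is the part of Hermite degree at least two of $\avg_k\E[f_k(Z^{(k)})|Z]$, where $f_k(Z^{(k)})=\E[v^\top e_k|Z^{(k)}]$. The canonical correlations of $Z^{(k)}$ and $Z$ are at most $\sqrt r$. By Mehler's formula, conditional expectation preserves Hermite degree and has norm at most $r^{i/2}$ in degree $i$. The $L^2$ norm of $\E[v^\top e'|Z]$ is consequently at most
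\[
r\avg_k(v^\top C'_kv)^{1/2}\le r(v^\top C'v)^{1/2}.
\]
Adding the two variances proves the claim.

The conditional score of $U$ is $-\E[N^{-1}Z|U,\Omega]$. Since $\E[e|U,\Omega]=0$, it is also minus the conditional expectation of
\[
N^{-1}Z+\mu(N+\mu C')^{-1}e=(N+\mu C')^{-1}(Z+\mu e').
\]
By the claim, this vector has covariance at most $(N+\mu C')^{-1}$. Conditional expectation does not increase covariance.

\section{Proof of Lemma \ref{le:clt}}\label{ap:clt}
Change coordinates so that $N=I$. If $s_0\ge K$, take $\Lambda=0$. Otherwise let $\mathcal S=\{s_0,2s_0,4s_0,\dots\}\cap[1,K]$. Denote by $\mathcal I(\Lambda)$ and $C(\Lambda)$ the average information and covariance obtained with precision $\Lambda$. Both are continuous in $\Lambda$. Choose $\Lambda\succeq0$ to minimize the coercive function
\[
2\mathcal I(\Lambda)+K^{-2}\tr\Lambda+\sum_{s\in\mathcal S}s^{-1/5}\log\det\big(I+s^2C(\Lambda)\big).
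\]
All terms are nonnegative, and the value at zero is at most $d\sum_ss^{-1/5}(\ell+2\log s)\le cd\ell s_0^{-1/6}$. This proves \eqref{eq:cost}.

Fix $s\in\mathcal S$, and put
\[
\hat C=C+s^{-2}I,\qquad\Lambda'=s^{-2/5}\hat C^{-1},\qquad C'=C(\Lambda+\Lambda'),\qquad\hat C'=C'+s^{-2}I .
\]
Precision $\Lambda+\Lambda'$ is equivalent to a further independent observation of precision $\Lambda'$. That observation increases the first two terms of the objective by at most
\[
\tr(\Lambda'C)+K^{-2}\tr\Lambda'\le\tr(\Lambda'\hat C)=ds^{-2/5},
\]
and it increases no term of the sum. Let $x_i\in(0,1]$ be the eigenvalues of $\hat C^{-1}\hat C'$. Minimality gives
\begin{equation}\label{eq:stab}
\sum\nolimits_i(1-x_i)\le-\sum\nolimits_i\log x_i\le ds^{-1/5}.
\end{equation}

For $\sigma\in[s,2s]$ we have $2I+\sigma C\succeq I+s\hat C$. Apply Lemma \ref{le:fisher} with noise covariance $2I+\sigma C$, side information $(\Omega,O)$, $N'=\Lambda'^{-1}$ and $r=s^{-3/5}$. As $\mu\le s^2$, the Fisher matrix satisfies $J_\sigma\preceq(s\hat C+\mu\hat C')^{-1}$. By convexity and \eqref{eq:stab},
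\[
\tr(CJ_\sigma)\le\sum_i\frac1{s+\mu x_i}\le\sum_i\Big(\frac{1-x_i}s+\frac1\mu\Big)\le d\Big(2s^{-6/5}+\frac1K\Big).
\]
De Bruijn's identity now yields
\[
h(Y+Z_{2I+KC}|\Omega,O)-h(Y+Z_{2I+s_0C}|\Omega,O)=\frac12\int_{s_0}^K\tr(CJ_\sigma)\,d\sigma\le cd .
\]
The first entropy is at least $h(Z_{I+KC})$. By \eqref{eq:sub}, replacing $2I$ with $I$ lowers the second by at most $\frac d2\log2$. This proves \eqref{eq:clt}.

\section{Proof of Lemma \ref{le:iid}}\label{ap:iid}
Multiply all vectors by $\sqrt2$ and regard them as real, so that $\Cov(S)=I_{2n}$. Put $W=(X,S)$, $Y=(V,T)$, $N=\diag(I,bI)$ and $N_0=\diag(I,I/a)\preceq N$. By the chain rule, \eqref{eq:iid} is equivalent to
\begin{equation}\label{eq:goal}
h(Y+Z_N|\Omega)-h(V+Z_q|\Omega)\ge n\log(2\pi ej/q)-cn\log\ell .
\end{equation}
Because $V+Z_q$ is a degraded version of $Y+Z_N$, further side information about the summands can only decrease the left side.

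Apply Lemma \ref{le:clt} to the $j$ copies, with $d=4n$ and $s_0=\ell^6$. Its hypothesis holds because $1+d^{-1}\tr(N^{-1}C_0)\le1+p+1/b\le q$. From now on all entropies are conditioned on $(\Omega,O)$. By \eqref{eq:sub}, \eqref{eq:clt} and the Gaussian maximum-entropy bound,
\begin{align*}
h(Y+Z_N)&\ge h(Y+Z_{N+s_0C})-h(W+Z_{N+s_0C})+h(W+Z_N)\\
&\ge h(Z_{N+jC})-\big[h(Z_{N+C})-h(W+Z_N)\big]-cn\log\ell .
\end{align*}
The bracket is the mean relative entropy of the centered conditional law of $W+Z_N$ from the law of $Z_{N+C}$. By data processing, it does not decrease when $N$ is replaced by $N_0$. Moreover, \eqref{eq:cost} and $I(S;\Omega_1)\le n$ give
\[
h(W+Z_{N_0})\ge h(S)+h(Z_1)\ge2n\log(2\pi e)-cn .
\]
Therefore
\begin{equation}\label{eq:low}
h(Y+Z_N)\ge\frac12\log\frac{\det(N+jC)}{\det(N_0+C)}+2n\log(2\pi e)-cn\log\ell .
\end{equation}

Write $C_X,C_{XS},C_S$ for the blocks of $C$, and let $H=C_X-C_{XS}(C_S+I/a)^{-1}C_{XS}^\top$. Taking Schur complements,
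\[
\frac{\det(N+jC)}{\det(N_0+C)}=j^{2n}\,\frac{\det(I+jH)}{\det(I+H)} .
\]
Since $C_S\preceq I$, we have $C_S+I/a\succeq(1+1/a)C_S$, and hence $H\succeq C_X/(1+a)\succeq C_X/q$. The function $(1+jx)/(1+x)$ is nondecreasing, and $\log\det(I+C_X/q)\le\tr C_X/q\le2n$. Thus
\[
\log\frac{\det(I+jH)}{\det(I+H)}\ge\log\det(I+jC_X/q)-2n .
\]
Finally, $h(V+Z_q)\le n\log(2\pi eq)+\frac12\log\det(I+jC_X/q)$. Subtracting this from \eqref{eq:low} gives \eqref{eq:goal}.

\section{Proof of Theorem \ref{th:out}}\label{ap:out}
Fix a code and put $b=KD$. Let $X_k\in\C^n$ be the codeword of AirFL user $k$ multiplied by $\|\bar h_k\|$, so that $\E\|X_k\|^2\le np_k$. Define $W_k=(u_k\otimes X_k,S_k)$, $Y=\sum_kW_k$ and $N=\diag(I_{Ln},bI_n)$. Then $Y+Z_N=(U,T+Z_b)$, where $U$ is the channel output without the NOMA signals. When Lemma \ref{le:clt} is used, these are treated as real vectors of dimension $d=2(L+1)n$, scaled as in Appendix \ref{ap:iid}.

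\emph{Step 1: Side information under which entropy grows slowly.}
Let $\xi_k$ be independent fair bits. Apply Lemma \ref{le:clt} to the pairs $(\xi_kW_k,\xi_k)$ with $s_0=(c_1L\ell/D)^6$, and put $\Omega_k=\Lambda^{1/2}W_k+Z_I$. The left side of \eqref{eq:cost} equals $\frac12\avg_kI(W_k;\Omega_k)$. So for a large absolute constant $c_1$,
\[
\avg_kI(W_k;\Omega_k)\le Dn .
\]
Call user $k$ \emph{good} if $I(W_k;\Omega_k)\le n$. At most $DK$ users are not good.

Here $2C=\avg_k\E\Cov(W_k|\Omega_k)$, so $h(Y+Z_N|\Omega)\le h(Z_{N+2KC})$. On the other hand, \eqref{eq:clt} and \eqref{eq:sub} give
\[
h\Big(\sum\nolimits_k\xi_kW_k+Z_N\Big|\xi,\Omega\Big)\ge h(Z_{N+KC})-\tfrac12\log\det(I+s_0N^{-1}C)-cd .
\]
The full sum thus exceeds the thinned sum in entropy by at most $cd(\ell+\log s_0)\le cnL^2\ell$. For an independent copy $(W'_k,\Omega'_k)$ of $(W_k,\Omega_k)$, define
\[
\delta_k=h(Y+W'_k+Z_N|\Omega,\Omega'_k)-h(Y+Z_N|\Omega)\ge0 .
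\]
Restore the users with $\xi_k=0$ to the thinned sum one at a time. By \eqref{eq:sub}, each adds at least $\delta_k$. Averaging over $\xi$ gives $\sum_k\delta_k\le cnL^2\ell$. The integers $j_k=\lceil(L\delta_k/n+1/K)^{-1}\rceil$ therefore satisfy
\begin{equation}\label{eq:jk}
1\le j_k\le K,\qquad(j_k-1)\delta_k\le n/L,\qquad\sum\nolimits_k1/j_k\le cL^3\ell .
\end{equation}

\emph{Step 2: At most $L$ representative users.}
For good $k$, let $v_k=\sqrt{j_k/b}\,u_k$. Choose $k_1,k_2,\dots$ greedily, so that $v_{k_i}$ has the largest distance $d_i$ from the span of its predecessors. Stop after $r\le L$ steps, when all these vectors are spanned. Let $e_1,\dots,e_L$ be the Gram--Schmidt basis, completed if necessary. Put $d_i=0$ for $i>r$ and $A=\sum_id_i^2e_ie_i^\HH$.

For all good $k$ we have $|e_i^\HH v_k|\le d_i$, so $v_kv_k^\HH\preceq LA$ by Cauchy--Schwarz. The other users contribute at most $I$ to $\Sigma/D$. Hence, by \eqref{eq:jk},
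\begin{equation}\label{eq:BA}
B\preceq2I+\sum_{k\text{ good}}\frac{v_kv_k^\HH}{j_k}\preceq cL^4\ell\,(I+A).
\end{equation}

\emph{Step 3: Replication.}
For each $i\le r$, add $j_{k_i}-1$ independent copies of $W_{k_i}$ to $(U,T)$, and call the result $(\tilde U,\tilde T)$. Include their side information in $\Omega$. By \eqref{eq:sub} and \eqref{eq:jk},
\[
\big[h(\tilde U|\Omega)-h(U|\Omega)\big]+\big[h(\tilde T+Z_b|\tilde U,\Omega)-h(T+Z_b|U,\Omega)\big]\le n .
\]
Conditioning on the copies shows that both brackets are nonnegative, so each is at most $n$.

The NOMA signals are independent of $(U,T,\Omega)$. Thus \eqref{eq:D} bounds the minimum MSE of $T$ given $(U,\Omega)$ by $nb$, and $h(T+Z_b|U,\Omega)\le h(Z_b)+n\log2$. Let $(V_i,T_i)$ be the sum of $(X_{k_i},S_{k_i})$ and its copies. Conditioning on all other summands gives
\[
h(T_i+Z_b|V_i+Z_1,\Omega)\le h(\tilde T+Z_b|\tilde U,\Omega)\le h(Z_b)+2n .
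\]
Put $a_i=j_{k_i}/b\le1/D$, $q_i=1+p_{k_i}+a_i$ and $\hat V_i=V_i+Z_{q_i}$. Lemma \ref{le:iid}, with $\Delta\le2n$, yields
\begin{equation}\label{eq:each}
I(V_i;V_i+Z_1|\hat V_i,\Omega)\ge I(V_i;V_i+Z_1|\Omega)-I(V_i;\hat V_i|\Omega)\ge n\log a_i-cn\log\ell .
\end{equation}

\emph{Step 4: The rate bound.}
Let $X_0$ be the total received signal of the users in $\cA$. Let $Z$ be the channel noise and $U'=\sum_iu_{k_i}\otimes V_i+Z$. Fano's inequality, with the other NOMA signals revealed, gives
\begin{align}
nR_\cA-o(n)&\le h(X_0+U|\Omega)-h(U|\Omega)\le I(X_0;X_0+\tilde U|\Omega)+n\nonumber\\
&\le h(X_0+U'|\hat V,\Omega)-h(U'|\hat V,\Omega)+n .\label{eq:fano}
\end{align}
The second inequality uses the first bracket of Step 3. The third reveals $\hat V=(\hat V_i)_i$ and the unselected users, all of which are independent of $X_0$.

Subtract $\sum_iu_{k_i}\otimes\hat V_i$ from $X_0+U'$. The maximum-entropy bound, the independence of the NOMA users and the concavity of $\log\det$ give
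\begin{align}
h(X_0+U'|\hat V,\Omega)-h(Z)&\le n\log\det\Big(I+Q+\sum\nolimits_iq_iu_{k_i}u_{k_i}^\HH\Big)\nonumber\\
&\le n\log\det(I+A+Q+Q_0)+nL\log(2L^2),\label{eq:up}
\end{align}
where $Q_0=\sum_ip_{k_i}u_{k_i}u_{k_i}^\HH$.

Next let $\theta_i=e_i^\HH u_{k_i}$, so that $|\theta_i|\le1$ and $a_i|\theta_i|^2=d_i^2$. Note that $e_i^\HH u_{k_{i'}}=0$ for $i'<i$. Expand the mutual information in the order $V_r,\dots,V_1$, and keep only the component of $U'$ along $e_i$ in the term for $V_i$. This gives
\[
h(U'|\hat V,\Omega)-h(Z)=I(V_1,\dots,V_r;U'|\hat V,\Omega)\ge\sum\nolimits_iI(V_i;\theta_iV_i+Z_1|\hat V_i,\Omega).
\]
Each term is nonnegative. It is also at least $n\log d_i^2-cn\log\ell$, by \eqref{eq:each} and the conditional form of $h(\theta_iV_i+Z_1)\ge h(\theta_i(V_i+Z_1))$. Hence
\begin{equation}\label{eq:down}
h(U'|\hat V,\Omega)-h(Z)\ge n\log\det(I+A)-cnL\log\ell .
\end{equation}

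For $Q'\succeq0$, the map $H\mapsto\log\det(H+Q')-\log\det H$ is decreasing. Combining \eqref{eq:BA} with \eqref{eq:fano}--\eqref{eq:down} therefore gives
\[
R_\cA-o(1)\le\log\det(B+Q+Q_0)-\log\det B+cL\log(L\ell).
\]
Finally, $\tr((B+Q)^{-1}Q_0)\le L\kappa(Q)$, so removing $Q_0$ costs at most $L\log(1+\kappa(Q))$. Letting $n\to\infty$ proves \eqref{eq:out}.

\section{Proof of Lemma \ref{le:null}}\label{ap:null}
We first record a property of $G$. For each unit vector $v$, we have $\Pr\{|v^\HH g_m|^2\le1/8\}\le1/8$. These events form a class of finite VC dimension. By the uniform law of large numbers \cite{Ver}, w.h.p.\ no $v$ has more than $M/4$ such columns. Consequently, w.h.p.
\begin{equation}\label{eq:gram}
\sum\nolimits_{m\in\mathcal M'}g_mg_m^\HH\succeq\frac M{32}I\qquad\text{whenever }|\mathcal M'|\ge M/2 .
\end{equation}

\emph{Step 1: A moment inequality.}
For $\Gamma\in\C^{t\times t}$, let $\psi(\Gamma)=-\log\det(I-\Gamma\Gamma^\HH)$ if $\|\Gamma\|<1$, and $\psi=\infty$ otherwise. This function is convex and lower semicontinuous, being $-\log\det\left[\begin{smallmatrix}I&\Gamma\\\Gamma^\HH&I\end{smallmatrix}\right]$. Let $I_0$ be the modified Bessel function. We claim that, for $f\sim\CN(0,I_t)$ and every $\Lambda\in\C^{t\times t}$,
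\begin{equation}\label{eq:mgf}
\E\log I_0(|f^\HH\Lambda f|)\le\sup_\Gamma\Big\{\operatorname{Re}\tr(\Lambda^\HH\Gamma)-\frac{\psi(\Gamma)}{2t}\Big\}.
\end{equation}

Let $X$ be standard exponential. We first show that, for $\lambda\ge0$,
\begin{equation}\label{eq:scalar}
\E\log I_0(\lambda X)\le\max_{0\le y<1}\{\lambda y+\tfrac12\log(1-y^2)\}.
\end{equation}
Bessel's equation shows that $\omega=I_0'/I_0$ satisfies $\omega(z)+z\omega'(z)=z(1-\omega(z)^2)$. The left side of \eqref{eq:scalar} has derivative $y_0=\E[X\omega(\lambda X)]$. Integration by parts and Cauchy--Schwarz give
\[
y_0=\E[\omega(\lambda X)+\lambda X\omega'(\lambda X)]=\lambda\,\E[X(1-\omega(\lambda X)^2)]\le\lambda(1-y_0^2).
\]
The derivative of the right side is the maximizer $y$, which solves $y=\lambda(1-y^2)$. Thus $y_0\le y$. Both sides vanish at $\lambda=0$, which proves \eqref{eq:scalar}.

Now write $f=\sqrt{\bar X}\varphi$, where $\bar X$ is the mean of $t$ independent standard exponentials and $\varphi$ is independent and uniform on the sphere of radius $\sqrt t$. Since $\log I_0$ is convex, \eqref{eq:scalar} also holds for $\bar X$. Apply it with $\lambda=|\varphi^\HH\Lambda\varphi|$. Choose $z(\varphi)$ with the maximizing modulus and with $z\varphi^\HH\Lambda^\HH\varphi\ge0$, and put $\Gamma=\E[z\varphi\varphi^\HH]$. The left side of \eqref{eq:mgf} is then at most
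\[
\operatorname{Re}\tr(\Lambda^\HH\Gamma)+\tfrac12\E\log(1-|z|^2).
\]
As $\E\varphi\varphi^\HH=I$, Bessel's inequality gives $I-\Gamma\Gamma^\HH\succeq\E[(1-|z|^2)\varphi\varphi^\HH]$. In an eigenbasis of the latter matrix, Jensen's inequality gives the Ball--Barthe bound \cite{Barthe}
\[
-\psi(\Gamma)\ge\sum_i\log\E[|\varphi_i|^2(1-|z|^2)]\ge\sum_i\E[|\varphi_i|^2\log(1-|z|^2)]=t\,\E\log(1-|z|^2).
\]
This proves \eqref{eq:mgf}.

\emph{Step 2: Second moment.}
The vectors $f_m=\Pi g_m$ are i.i.d.\ $\CN(0,I_t)$. Realize them as one infinite sequence, so that the strong law applies, and condition on $G$. The serving set $\mathcal M'$ eventually has at least $M/2$ elements. For a vector $\theta$ of phase factors, define
\[
\Xi_k(\theta)=M^{-1/2}\sum_{m\in\mathcal M'}f_m\theta_mr_{k,m}.
\]
These vectors are i.i.d.\ Gaussian over $k$, with covariance $H_M=M^{-1}\sum_{\mathcal M'}f_mf_m^\HH\to sI$ for some $s\in[1-x,1]$.

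Fix a unit vector $e\in\ker\Pi$. Let $\mathcal E(\theta)$ be the event that at most $DK'/12$ users have $|e^\HH G\Theta r_k|^2\le DM/768$. By \eqref{eq:gram}, $e^\HH G\Theta r_k$ has variance at least $M/32$ given $\Xi(\theta)$. Markov's inequality then gives $\Pr\{\mathcal E(\theta)|\Xi(\theta)\}\ge1/2$. With $d\theta$ the uniform probability measure, put
\[
\mathcal Z=\int\exp\Big(-\frac1x\sum\nolimits_k\|\Xi_k(\theta)\|^2\Big)\mathbf 1_{\mathcal E(\theta)}\,d\theta,
\qquad\text{so that}\qquad\E\mathcal Z\ge\tfrac12\det(I+H_M/x)^{-K'}.
\]

For two independent phase vectors, the cross-covariance of $\Xi_k$ is $\Gamma=M^{-1}\sum_{\mathcal M'}\chi_mf_mf_m^\HH$, where the $\chi_m$ are i.i.d.\ uniform on the unit circle. Dropping the indicators and computing the Gaussian integral,
\[
\frac{\E\mathcal Z^2}{(\E\mathcal Z)^2}\le4\,\E_\chi\exp\Big(K'\psi\big((H_M+xI)^{-1/2}\Gamma(H_M+xI)^{-1/2}\big)\Big).
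\]
Since $\|\Gamma\|\le s+o(1)$, the value of $\psi$ here is $\psi(\Gamma/(s+x))+o(1)$ uniformly. The latter function is bounded and continuous on the relevant compact set. It is at most $\psi(\Gamma)$, because $s+x\ge1$.

The normalized log-moment generating function of $\Gamma$ is $M^{-1}\sum_{\mathcal M'}\log I_0(|f_m^\HH\Lambda f_m|)$. As $\log I_0\ge0$, its limit is at most the left side of \eqref{eq:mgf}. By convex duality, the Legendre transform of this limit is at least $\psi/(2t)$. The G\"artner--Ellis upper bound and Varadhan's upper bound \cite{DZ} now give
\[
\limsup_{M\to\infty}\frac1M\log\frac{\E\mathcal Z^2}{(\E\mathcal Z)^2}\le\sup_{\|\Gamma\|<1}\Big(\alpha-\frac1{2t}\Big)\psi(\Gamma)=0 .
\]
By the Paley--Zygmund inequality, $\mathcal Z\ge\E\mathcal Z/2$ with probability at least $e^{-o(M)}$. On this event some $\theta$ satisfies $\mathcal E(\theta)$ and $\avg_k\|\Xi_k(\theta)\|^2\le cx\log(1/x)$.

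\emph{Step 3: Concentration.}
As in \cite{Frieze}, concentration upgrades this to high probability. By Gaussian concentration \cite{Ver}, the matrix $[r_k]_k$ is w.h.p.\ within Frobenius distance $o(\sqrt M)$ of a matrix in the event just found. Use the phases belonging to that matrix. Since $\|G\|^2\le cM$, this perturbation and the direct links change the channels by vectors whose squared norms sum to $o(M^2)$. The average bound therefore persists. Only $o(M)$ channels move by more than $\frac12\sqrt{DM/768}$, which gives the second assertion.

\section{Proof of Theorem \ref{th:ris}}\label{ap:ris}
Write $\rho=\rho_{\rm star}$.

\emph{Converse.}
W.h.p.\ \eqref{eq:gram} holds, $\|G\|_F^2\le cM$, $\sum_k\|h_k\|^2\le cM$, and the matrix of all the $r_k$ has operator norm at most $c\sqrt M$ \cite{Ver}. Then every configuration satisfies
\begin{equation}\label{eq:energy}
\sum\nolimits_{k\in\mathcal N\cup\mathcal K}\|\bar h_k\|^2\le cM^2 .
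\end{equation}
Hence $Q_{\mathcal N}\preceq c\gamma I$ and $\max_kp_k\le c\gamma$. Theorem \ref{th:out}, with $Q=c\gamma I$, bounds the sum rate by
\[
L\log\gamma-\log\det B+c\log\log\gamma .
\]
It suffices to show that the $\rho$-th largest eigenvalue of $\Sigma$ is at least $1/c$ for every configuration. For $\rho=1$ this follows from $\tr\Sigma=1$.

For $\rho\ge2$, let $t=L-\rho+1$, so that $2t\alpha_{\rm T}>1$. Fix $\epsilon>0$ with $2t\alpha_{\rm T}(1-\epsilon)>1$, and put $K'=\lceil(1-\epsilon)K_{\rm T}\rceil$. We claim that, for a small constant $\eta>0$, w.h.p.
\begin{equation}\label{eq:spread}
\sum\nolimits_{k\in\mathcal K'}\|\Pi\bar h_k\|^2\ge\eta^2M^2
\end{equation}
holds simultaneously for all sets $\mathcal K'$ of $K'$ AirFL users on one side, all serving sets of at least $M/2$ elements, all phases, and all $\Pi\in\C^{t\times L}$ with orthonormal rows.

Take $\eta$-nets for each phase and for $\Pi$. Counting the sets as well, there are at most $c^M\eta^{-M-2L^2}$ choices. By the norm bounds above, a violation of \eqref{eq:spread} gives a net point at which the sum is at most $c\eta^2M^2$. Fix a net point, and condition on $G$ and the direct links. By \eqref{eq:gram}, the vector $(\Pi\bar h_k/\sqrt M)_{k\in\mathcal K'}\in\C^{tK'}$ has density at most $c^M$. It therefore lies in the ball of radius $c\eta\sqrt M$ with probability at most $c^M\eta^{2tK'}$. The union bound $c^M\eta^{2tK'-M-2L^2}$ tends to zero for small $\eta$, which proves the claim.

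In any configuration, some side has at least $M/2$ elements, and that side has at least $K_{\rm T}$ AirFL users. By \eqref{eq:energy}, its $K'$ weakest AirFL users satisfy $\|\bar h_k\|^2\le cM$. So \eqref{eq:spread} gives $\tr(\Pi\Sigma\Pi^\HH)\ge1/c$ for every $\Pi$. The $t$ smallest eigenvalues of $\Sigma$ thus sum to at least $1/c$, and the largest of them is the $\rho$-th largest eigenvalue.

\emph{Achievability.}
Now let $t=L-\rho$, so that $2t\alpha_{\rm T}<1$, and suppose first that $t\ge1$. Take $\Pi$ and $x=D^2$ as in Lemma \ref{le:null}, and a unit vector $e\in\ker\Pi$. Put element $m$ in R mode, with zero phase, if $\|\Pi g_m\|^2\le x$. The fraction of such elements tends to some $w\in[D^{2t}/c,\,D^2]$. Put all other elements in T mode, with the phases that Lemma \ref{le:null} provides for the $K_{\rm T}$ AirFL users.

The variables $e^\HH g_m$ are independent of the $\Pi g_m$ and have variance one. Thus w.h.p., given $G$, the R-side channels are i.i.d.\ Gaussian with
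\[
\E|e^\HH\bar h_k|^2\ge wM/2,\qquad\E\|\Pi\bar h_k\|^2\le2xwM .
\]
By the law of large numbers, on that side $\avg_k\|\Pi\bar h_k\|^2\le3xwM$, and $\|\bar h_k\|^2\ge DwM/24$ for all but a fraction $D/6$ of the users.

Over both sides, all but $DK/6$ AirFL users therefore have
\[
p_k\ge\frac{\gamma D^{2t+1}}{cK}\ge\frac{D^{-L-1}}{cK}\ge\frac{\nu}{KD}
\]
when $D_0$ is small, so Theorem \ref{th:in} applies. Bound $\|\Pi u_k\|^2$ by one for the exceptional users, and use the lower bounds on $\|\bar h_k\|^2$ for the others. This gives
\[
\tr(\Pi\Sigma\Pi^\HH)\le D+\frac{cx\log(1/x)}D\le cD\log(1/D).
\]
Fischer's determinant inequality, applied to $\ker\Pi$ and its orthogonal complement, yields
\begin{equation}\label{eq:price}
\log\det B\le\rho\log(1/D)+c\log\log(1/D).
\end{equation}
If $t=0$, split the elements evenly and use zero phases. The power condition then follows from \eqref{eq:gram} and the law of large numbers, and \eqref{eq:price} follows from $\Sigma\preceq I$.

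In both cases the configuration is independent of the NOMA users' own links, and one side has at least $M/2$ elements. By \eqref{eq:gram} and the law of large numbers, $Q_{\mathcal N}\succeq(\gamma/c)I$ w.h.p. Theorem \ref{th:in} and \eqref{eq:price} give the lower bound in \eqref{eq:ris}.

\emph{Conventional surfaces.}
For the converse, apply the net argument to the R side. It has $K_{\rm R}$ users and only $M/2$ phases, so the argument succeeds whenever $2t\alpha_{\rm R}>1/2$. For achievability, take $t=L-\rho_{\rm conv}$, so that $4t\alpha_{\rm R}<1$. If $t\ge1$, apply Lemma \ref{le:null} to each half of the surface, using all of its $M/2$ elements and the same $\Pi$. The remaining steps are unchanged.

\begin{thebibliography}{99}
\bibitem{Ni} W. Ni, Y. Liu, Y. C. Eldar, Z. Yang, and H. Tian, ``STAR-RIS integrated non-orthogonal multiple access and over-the-air federated learning: Framework, analysis, and optimization,'' \emph{IEEE Internet Things J.}, 2022, arXiv:2106.08592.
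\bibitem{Qi} Q. Qi, X. Chen, C. Zhong, and Z. Zhang, ``Integrated sensing, computation and communication in B5G cellular Internet of Things,'' \emph{IEEE Trans. Wireless Commun.}, 2021.
\bibitem{NiRole} W. Ni, Y. Liu, Z. Yang, H. Tian, and X. Shen, ``Integrating over-the-air federated learning and non-orthogonal multiple access: What role can RIS play?'' \emph{IEEE Trans. Wireless Commun.}, 2022.
\bibitem{Pak1} S. Pakravan \emph{et al.}, ``Robust resource allocation in RIS-assisted wireless networks integrating NOMA and over-the-air federated learning,'' arXiv:2604.17201, 2026.
\bibitem{Pak2} S. Pakravan, W. Ajib, and W.-P. Zhu, ``Pinching-antenna-assisted integrated AirComp-NOMA: Joint transceiver and antenna-position optimization,'' arXiv:2610.11973, 2026.
\bibitem{NG} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, 2007.
\bibitem{Frey} M. Frey, I. Bjelakovi\'c, M. C. Gastpar, and J. Zhu, ``Simultaneous computation and communication over MAC,'' arXiv:2401.16751, 2024.
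\bibitem{Dong} Y. Dong, H. Sun, and S. A. Jafar, ``Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers,'' arXiv:2606.06770, 2026.
\bibitem{JY} T. Jiang and W. Yu, ``Interference nulling using reconfigurable intelligent surface,'' \emph{IEEE J. Sel. Areas Commun.}, 2022, arXiv:2112.13261.
\bibitem{Wang} J. Wang, J. Sun, Z. Xiao, L. Liao, and Y. Liu, ``Achieving interference-free degrees of freedom in cellular networks via RIS,'' arXiv:2410.06647, 2024.
\bibitem{Mad} M. Madiman, ``On the entropy of sums,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2008.
\bibitem{JB} O. Johnson and A. Barron, ``Fisher information inequalities and the central limit theorem,'' \emph{Probab. Theory Related Fields}, 2004.
\bibitem{Maitre} T. Maitre, ``Improved bounds for the entropic central limit theorem in the log-concave case,'' arXiv:2610.31493, 2026.
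\bibitem{Eldan} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, 2020.
\bibitem{EM} A. El Alaoui and A. Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{TV} D. Tse and P. Viswanath, \emph{Fundamentals of Wireless Communication}. Cambridge Univ. Press, 2005.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{Barthe} F. Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, 1998.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{Frieze} A. M. Frieze, ``On the independence number of random graphs,'' \emph{Discrete Math.}, 1990.
\end{thebibliography}

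\end{document}
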